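\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Factor-Three Bound on Curvature in\\Autocorrelation-Based Timescale Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an exponential is fitted to an autocorrelation function by least squares, the Gauss--Newton standard error is $A/q$ times the correct first-order one, where $A$ is the full curvature of the criterion and $q$ is its Gauss--Newton part. Known examples place this ratio on both sides of one. We ask which values a stationary process can produce. If all lags are fitted, then $A\le 3q$ at every critical point, for every process, and equality holds only for a pure sinusoid. Every ratio in $(0,3]$ occurs at every fitted timescale. The same constant holds in every dimension when the powers of a symmetric matrix are fitted to the autocorrelation matrices of a vector process. This follows from a global comparison principle: among processes with a given critical point, independent sinusoids make the criterion rise fastest. Truncating the lags can push the ratio above three, but only slightly. For scalar fits, the best constant valid for all lag windows lies between $3.098$ and $10/3$, and the upper bound also holds for every observed series. Omitting residual curvature can therefore understate a standard error by an arbitrary factor, but can overstate it only by a factor close to three.
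\end{abstract}

\section{Introduction}
The timescale of a stationary series is often summarized by the exponential $p^k$ that is closest to its autocorrelation function (ACF). The variance of the fitted parameter has a sandwich form whose denominator is the curvature $A$ of the least-squares criterion. The Gauss--Newton approximation $q$ drops the part of this curvature that comes from the residuals. That part need not be small when the ACF is not exponential.

Riegner et al.\ \cite{Riegner} use $q$ in a variance formula for timescale maps in functional magnetic resonance imaging. Sim \cite{Sim} shows that the correct standard error is $q/A$ times the Gauss--Newton one. He gives a sign rule under a single-crossing condition, exact examples with $q/A=14/13$ and $13/15$, and computed values from $0.38$ to $1.37$ on a grid of models. On his second-order autoregressive grid, $q/A$ falls steadily as the oscillation becomes less damped. This raises the question studied here: can the ratio fall to zero, or does stationarity itself stop it?

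The role of the full Hessian under misspecification is classical \cite{White,WD}. So is the dependence of the Gauss--Newton error on the product of residual size and model curvature \cite{RW}. Recent relative Hessian bounds for ridge-regularized least squares assume a small objective value \cite{RB}. These results give no bound over all ACFs, because the residual norm is unbounded over that class. We use instead the positivity of the spectral measure. Certifying an extremal measure by a nonnegative function that vanishes on its support is a standard method for moment problems \cite{KS}, and the kernel arguments below are standard tools from the theory of positive definite functions \cite{BCR}. To our knowledge, no distribution-free bound on $A/q$ has been given for this estimator.

We first write $3q-A$ as the spectral integral of a nonnegative function and determine all attainable ratios (Section~\ref{sec:scalar}). We then prove a comparison principle for vector processes and deduce the factor three in every dimension (Section~\ref{sec:vector}). Finally, we bound the effect of a finite lag window (Section~\ref{sec:finite}). The upper bounds need only second-order stationarity.

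\section{Spectral form of the autocorrelation projection}
Let $(X_n)$ be a real, second-order stationary process with positive variance. Its ACF is
\begin{equation}
 \rho_k=\int_{[0,\pi]}\cos k\omega\,F(d\omega)
 \label{eq:spectral}
\end{equation}
for a probability measure $F$, and every such measure occurs. For $K\in\{1,2,\ldots,\infty\}$ put
\[
 S_K(t)=\sum_{k=1}^K(t^{2k}-2\rho_kt^k),\qquad |t|<1.
\]
This is $\sum_k(\rho_k-t^k)^2$ without its constant term, so it is finite also for $K=\infty$. At a critical point $p$ of $S_K$, the two curvatures are
\begin{equation}
 q=\sum_{k=1}^Kk^2p^{2k-2},\qquad
 A=\tfrac12S_K''(p)=q-\sum_{k=2}^Kk(k-1)p^{k-2}(\rho_k-p^k).
 \label{eq:curvatures}
\end{equation}

\subsection{Curvature and standard errors}
The statistical meaning of $A/q$ comes from \cite[Theorem~2.2]{Sim}. Fix $K<\infty$ and a compact parameter interval. Suppose that the process is strictly stationary and ergodic with four moments, that its sample mean is $\sqrt T$-consistent, and that its lag products up to order $K$ have summable covariances and satisfy a joint central limit theorem. Suppose also that the minimizer $p^\star$ is unique and interior, with $A>0$ and score long-run variance $\Omega>0$. Then the estimate from $T$ observations satisfies
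\[
 \sqrt T(\widehat p-p^\star)\xrightarrow{d}N(0,\Omega/A^2).
\]
With $\Omega$ estimated consistently, the Gauss--Newton Wald interval is asymptotically $A/q$ times as long as the correct one, and its coverage tends to $2\Phi(z_{1-\alpha/2}A/q)-1$. We use this result only for interpretation.

\subsection{The Poisson kernel and the extremal sinusoid}
Let
\[
 \Pi_t(\omega)=\frac{1-t^2}{1-2t\cos\omega+t^2}=1+2\sum_{k\ge1}t^k\cos k\omega,
 \quad\text{so that}\quad
 S_\infty(t)=\frac1{1-t^2}-\int\Pi_t\,dF.
\]
Write $\Pi_{[a,b]}=(\Pi_a-\Pi_b)/(a-b)$, interpreted as a derivative when $a=b$.

\begin{lemma}[Product identity]\label{lem:product}
For $a,b,t\in(-1,1)$,
\[
 \frac{\Pi_a\Pi_b}{\Pi_t}=c_t(a,b)\,\frac{\Pi_a+\Pi_b}{2}+h_t(a,b)\,\Pi_{[a,b]},
\]
where
\[
 c_t(a,b)=1+\frac{2(a-t)(b-t)}{(1-t^2)(1-ab)},\qquad
 h_t(a,b)=\frac{(a+b)(1+t^2)-2t(1+ab)}{2(1-t^2)}.
\]
\end{lemma}
\begin{proof}
Put $y=\cos\omega$ and $\Delta_a=1-2ay+a^2$. Then
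\[
 \Delta_a\Delta_b\,\frac{\Pi_a+\Pi_b}2=(1-ab)\{1+ab-(a+b)y\},\qquad
 \Delta_a\Delta_b\,\Pi_{[a,b]}=2\{(1+ab)y-(a+b)\}.
\]
After multiplication by $\Delta_a\Delta_b$, both sides of the identity are affine in $y$. Their coefficients agree because $(1-t^2)(1-ab)c_t=(1+ab)(1+t^2)-2t(a+b)$ and $(1+ab)^2-(a+b)^2=(1-a^2)(1-b^2)$.
\end{proof}

For $|p|<1$ define
\[
 g_p=\frac{1+p^2}{1-p^2},\qquad \lambda_p=\sqrt{3g_p^2-2},\qquad
 \zeta_p=\frac{g_p+\lambda_p}2,\qquad v_p=\frac{p}{(1-p^2)\zeta_p}.
\]
We drop the subscript when no confusion can arise. Note that $\lambda\ge\zeta\ge g\ge1$. Since $\zeta^2-g\zeta=(g^2-1)/2=2\zeta^2v^2$,
\begin{equation}
 \zeta(1-2v^2)=g,\qquad \zeta^2(1-8v^2+4v^4)=1,\qquad \frac{v}{1-2v^2}=\frac p{1+p^2}.
 \label{eq:v}
\end{equation}
Thus $v_p$ is odd and increasing in $p$, and $|v_p|<(\sqrt3-1)/2$. We may therefore define $\omega_p\in(0,\pi)$ by
\[
 \cos\omega_p=3v_p-2v_p^3.
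\]
With $x=(t-p)/(1-pt)$, the squared distance between two exponentials is
\begin{equation}
 N(p,t)=\sum_{k\ge1}(t^k-p^k)^2=\frac1{1-t^2}+\frac1{1-p^2}-\frac2{1-pt}=\frac{x^2}2(g_p+g_t).
 \label{eq:distance}
\end{equation}

\begin{lemma}[Criterion of the extremal sinusoid]\label{lem:sinusoid}
We have $\Pi_p(\omega_p)=\zeta_p$. For the ACF $\rho_k=\cos k\omega_p$, the increment $S_\infty(t)-S_\infty(p)$ equals
\begin{equation}
 \Psi(p,t)=N(p,t)+\frac{2x^2(1+p^2+px)}{(1-p^2)(1+x^2-2v_px)}.
 \label{eq:psi}
\end{equation}
In particular, $p$ is the unique minimizer for this ACF.
\end{lemma}
\begin{proof}
Substituting $t=(p+x)/(1+px)$ gives
\[
 \frac1{\Pi_t}=\frac{(1+x^2)(g-2\zeta vy)-2x(gy-2\zeta v)}{1-x^2}.
\]
At $y=3v-2v^3$, equation \eqref{eq:v} gives $g-2\zeta vy=1/\zeta$ and $gy-2\zeta v=v/\zeta$. Hence $\Pi_t(\omega_p)=\zeta(1-x^2)/(1+x^2-2vx)$, and
\[
 \zeta-\Pi_t(\omega_p)=-2\zeta vx+\frac{2\zeta x^2(1-2v^2+vx)}{1+x^2-2vx}.
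\]
By \eqref{eq:distance}, $(1-t^2)^{-1}-(1-p^2)^{-1}=N(p,t)+2\zeta vx$. Adding the two expressions gives \eqref{eq:psi}, in which both terms are positive for $t\ne p$.
\end{proof}

\section{The scalar bound and attainable ratios}\label{sec:scalar}
The first-order condition gives $\sum_kkp^k(\rho_k-p^k)=0$. After multiplying \eqref{eq:curvatures} by $p^2$, we may therefore replace $k-1$ by $k-\lambda_p$. For every $K$ and every real $\kappa$, this yields
\begin{equation}
 p^2(\kappa q-A)=\int\sum_{k=1}^K\Bigl[k(k-\lambda_p)p^k\cos k\omega+k\{(\kappa-2)k+\lambda_p\}p^{2k}\Bigr]F(d\omega).
 \label{eq:dual}
\end{equation}

\begin{theorem}[Factor-three bound]\label{thm:scalar}
Let $K=\infty$. For every ACF and every critical point $p$,
\[
 A\le3q,
\]
with equality if and only if $\rho_k=\cos k\omega_p$ for all $k$. Moreover, $p^2(3q-A)=\int D_p\,dF$, where
\begin{equation}
 D_p=(\Pi_p-\zeta_p)^2(\Pi_p-\zeta_p+\lambda_p)\ge0.
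 \label{eq:certificate}
\end{equation}
\end{theorem}
\begin{proof}
Write $\Pi=\Pi_p$ and $\partial=p\,\partial/\partial p$. Lemma~\ref{lem:product} with $a=b=p$ and $t=0$ gives $\partial\Pi=\Pi^2-g\Pi$. Also $\partial g=g^2-1$. Put
\[
 Q=\Pi^2-g\Pi-\tfrac12(g^2-1)=(\Pi-\zeta)(\Pi-\zeta+\lambda).
\]
Applying $\partial$ once and twice to $\sum_kp^k\cos k\omega=(\Pi-1)/2$ and $\sum_kp^{2k}=(g-1)/2$ gives
\[
 \sum_{k\ge1}kp^k(\cos k\omega-p^k)=\tfrac12Q,\qquad
 \sum_{k\ge1}k^2p^k(\cos k\omega+p^k)=\tfrac12(2\Pi-g)Q.
\]
For $\kappa=3$, the integrand in \eqref{eq:dual} is therefore $\frac12(2\Pi-g-\lambda)Q=D_p$. Its last factor in \eqref{eq:certificate} is positive because $\lambda\ge\zeta$. If $p\ne0$, then $\Pi_p$ is strictly monotone on $[0,\pi]$, so $D_p$ vanishes only at $\omega_p$. If $p=0$, then $3q-A=2+2\rho_2=4\int\cos^2\omega\,dF$, and $\omega_0=\pi/2$.
\end{proof}

There is no positive lower bound, even at a unique global minimizer.

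\begin{proposition}[Attainable ratios]\label{prop:range}
\textup{(i)} Let $K=\infty$. For every $p\in(-1,1)$ and $\kappa\in(0,3]$, some ACF has unique minimizer $p$ and $A/q=\kappa$.

\textup{(ii)} For every $K\ge2$ and $\kappa\in(0,3)$, some stable Gaussian autoregression has a unique minimizer with $A/q=\kappa$.
\end{proposition}
\begin{proof}
(i) Put mass $1/4$ at each of $0$ and $\pi$, and spread the remaining mass uniformly. The resulting ACF is $\rho_k^\flat=\{1+(-1)^k\}/4$ for $k\ge1$, and its criterion $S_\infty$ is identically zero. The criterion is affine in $\rho$. For the mixture
\[
 \rho_k=(1-\kappa/3)\rho^\flat_k+(\kappa/3)\cos k\omega_p,
\]
it is therefore $\kappa/3$ times the criterion of the sinusoid. Apply Lemma~\ref{lem:sinusoid} and Theorem~\ref{thm:scalar}.

(ii) Take $X_n=\phi X_{n-2}+\varepsilon_n$ with $\phi=(1-\kappa)/2\in(-1,1/2)$. Then
\[
 S_K(t)=\sum_{k\le K}t^{2k}-2\sum_{1\le j\le K/2}(\phi t^2)^j.
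\]
For $\phi\le0$ the second sum is nonpositive. For $0<\phi<1/2$ all nonzero coefficients of $S_K$ are positive. In both cases $S_K(t)>0$ for $t\ne0$. At the minimizer $0$ we have $q=1$ and $A=1-2\phi=\kappa$.
\end{proof}

The spectral atoms in (i) are inessential. Replacing $\rho_k$ by $\beta^k\rho_k$, with $0<\beta<1$, gives the ACF of a Gaussian ARMA process with positive spectral density. As $\beta\uparrow1$ and $K\to\infty$, its criterion converges with two derivatives on compact intervals, so the unique nondegenerate minimizer persists. Every pair $(p,\kappa)$ in (i) is thus a limit of fixed-lag examples of the regular kind considered in \cite{Sim}.

\section{Vector processes}\label{sec:vector}
Let $X_n$ now take values in $\mathbb R^d$, with nonsingular covariance matrix $\Sigma$. Let $R_k$ be the symmetric part of the autocorrelation matrix $\Sigma^{-1/2}\operatorname{Cov}(X_n,X_{n-k})\Sigma^{-1/2}$. The spectral representation gives $R_k=\int\cos k\omega\,F(d\omega)$. Here $F$ is a measure on $[0,\pi]$ with real positive semidefinite values and total mass $I$. The proofs use only these properties of $F$.

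If $X_n$ is an invertible linear mixture of $d$ independent AR(1) processes, its autocorrelation matrices are the powers of a symmetric matrix. The eigenvalues of that matrix determine the $d$ timescales. For a general process, the Frobenius least-squares projection onto this model minimizes
\[
 S_K(B)=\sum_{k=1}^K\tr(B^{2k}-2R_kB^k)
\]
over symmetric $B$ with operator norm $\|B\|<1$. At a point $P$ and in a symmetric direction $H$, define
\[
 A(H)=\frac12\frac{d^2}{d\varepsilon^2}S_K(P+\varepsilon H)\Big|_{\varepsilon=0},\qquad
 q(H)=\sum_{k=1}^K\Bigl\|\frac d{d\varepsilon}(P+\varepsilon H)^k\Big|_{\varepsilon=0}\Bigr\|_{\mathrm F}^2.
\]
The matrices $P$, $H$ and $R_k$ need not commute. After an orthogonal change of coordinates, we may assume $P=\diag(p_1,\ldots,p_d)$.

\subsection{A global comparison principle}
Let $F^0=\diag(\delta_{\omega_{p_1}},\ldots,\delta_{\omega_{p_d}})$ be the spectral measure of $d$ independent extremal sinusoids, and let $S_\infty^0$ be its criterion. We use the Schur product theorem: the entrywise product of positive semidefinite matrices is positive semidefinite \cite{BCR}.

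\begin{theorem}[Extremality of independent sinusoids]\label{thm:comparison}
If $P$ is a critical point of $S_\infty$, then for every symmetric $B$ with $\|B\|<1$,
\[
 S_\infty(B)-S_\infty(P)\le S^0_\infty(B)-S^0_\infty(P).
\]
\end{theorem}
\begin{proof}
The derivative of $(P+\varepsilon H)^k$ at zero has entries $H_{ij}(p_i^k-p_j^k)/(p_i-p_j)$, with the usual convention when $p_i=p_j$. The first-order condition is therefore
\[
 \int\Pi_{[p_i,p_j]}\,dF_{ij}=\frac{2p_i}{(1-p_i^2)^2}\,\mathbf 1_{\{i=j\}}\qquad\text{for all }i,j.
\]
By Lemma~\ref{lem:sinusoid}, $F^0$ satisfies the same equations. Hence $\sigma=F-F^0$ has total mass zero and $\int\Pi_{[p_i,p_j]}\,d\sigma_{ij}=0$. It follows that
\[
 Z_{ij}:=-\int\Pi_{p_i}\,d\sigma_{ij}=-\int\Pi_{p_j}\,d\sigma_{ij}
\]
defines a symmetric matrix. Lemma~\ref{lem:product} then gives
\begin{equation}
 \int\frac{\Pi_{p_i}\Pi_{p_j}}{\Pi_t}\,d\sigma_{ij}=-c_t(p_i,p_j)Z_{ij}.
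 \label{eq:products}
\end{equation}
Expanding $(1-ab)^{-1}$ as a geometric series shows that $c_t-1$ is a positive semidefinite kernel. Furthermore, for continuous real functions with $f_i(\omega_{p_i})=0$,
\begin{equation}
 \Bigl(\int f_if_j\,d\sigma_{ij}\Bigr)_{ij}=\Bigl(\int f_if_j\,dF_{ij}\Bigr)_{ij}\succeq0.
 \label{eq:gram}
\end{equation}
We apply \eqref{eq:gram} twice.

First take $f_i=\Pi_{p_i}-\zeta_{p_i}$. By \eqref{eq:products} with $t=0$, the matrix $(J_{ij}Z_{ij})$ is positive semidefinite, where
\[
 J_{ij}=\zeta_{p_i}+\zeta_{p_j}-c_0(p_i,p_j).
\]
Each $J_{ij}$ is positive, because $c_0(a,b)=(1+ab)/(1-ab)\le\max(g_a,g_b)$. Consequently
\[
 \frac1{J_{ij}}=\int_0^\infty e^{-u\zeta_{p_i}}\,e^{-u\zeta_{p_j}}\,e^{u\,c_0(p_i,p_j)}\,du.
\]
The exponential series and the Schur product theorem show that $(1/J_{ij})$ is positive semidefinite. One more Schur product gives $Z\succeq0$.

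Next fix $t$, put $u_i=\Pi_t(\omega_{p_i})/\zeta_{p_i}$, and take $f_i=(\Pi_t-u_i\Pi_{p_i})/\sqrt{\Pi_t}$. By \eqref{eq:products} and \eqref{eq:gram}, the matrix with entries
\[
 \int\Pi_t\,d\sigma_{ij}+\{u_i+u_j-u_iu_jc_t(p_i,p_j)\}Z_{ij}
\]
is positive semidefinite. Since $Z\succeq0$, so is the matrix with entries
\[
 \bigl[(1-u_i)(1-u_j)+u_iu_j\{c_t(p_i,p_j)-1\}\bigr]Z_{ij}.
\]
Adding the two gives $\int\Pi_t\,d\sigma+Z\succeq0$ for every $t\in(-1,1)$.

Finally, let $B$ have eigenvalues $t_j$ and orthonormal eigenvectors $\xi_j$. Then
\[
 S_\infty(B)-S^0_\infty(B)=-\sum_j\xi_j^\top\Bigl(\int\Pi_{t_j}\,d\sigma\Bigr)\xi_j\le\tr Z.
\]
At $B=P$ there is equality, by the definition of $Z$.
\end{proof}

\subsection{The curvature bound in every dimension}
\begin{theorem}[Dimension-free factor three]\label{thm:vector}
Let $K=\infty$. For every $d$, every process and every critical point $P$,
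\[
 A(H)\le3\,q(H)\qquad\text{for all symmetric }H.
\]
For every $P$, equality holds when $F=F^0$ and $H$ is diagonal.
\end{theorem}
\begin{proof}
Write $\Psi(a,b)=(b-a)^2\psi(a,b)$ and $N(a,b)=(b-a)^2\chi(a,b)$. Both $\psi$ and $\chi$ are continuous. Let $B=P+\varepsilon H$, and let $\mathbf e_i$ be the coordinate vectors. Since $(B-p_iI)\mathbf e_i=\varepsilon H\mathbf e_i$,
\[
 S^0_\infty(B)-S^0_\infty(P)=\sum_i\mathbf e_i^\top\Psi(p_i,B)\,\mathbf e_i
 =\varepsilon^2\sum_i\mathbf e_i^\top H\psi(p_i,B)H\mathbf e_i.
\]
Letting $\varepsilon\to0$ in Theorem~\ref{thm:comparison} gives $A(H)\le\sum_{i,j}H_{ij}^2\psi(p_i,p_j)$. Also $q(H)=\sum_{i,j}H_{ij}^2\chi(p_i,p_j)$. By symmetry of $H$ and continuity, it suffices to show that
\begin{equation}
 \Psi(a,b)+\Psi(b,a)\le6N(a,b)\qquad(a\ne b).
 \label{eq:two-point}
\end{equation}

This inequality is unchanged if $a$ and $b$ are exchanged or both are negated. We may thus assume $b\ge|a|$, so that $x=(b-a)/(1-ab)>0$. Put $\varphi_a=a/(1+a^2)+2v_a$. Equations \eqref{eq:distance} and \eqref{eq:psi} give
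\[
 \Psi(a,b)+\Psi(b,a)-6N(a,b)=2x^3\left\{\frac{g_a(\varphi_a-x)}{1+x^2-2v_ax}-\frac{g_b(\varphi_b+x)}{1+x^2+2v_bx}\right\}.
\]
Here $g_a\le g_b$, $|\varphi_a|\le\varphi_b<5/4$, and $2|v_a|\le2v_b<4/5$. If $\varphi_a\le x$, the expression in braces is negative. Otherwise,
\[
 \frac{\varphi_a-x}{\varphi_b+x}\le\frac{\varphi_a-x}{\varphi_a+x}\le\frac{1-4x/5}{1+4x/5}\le\frac{1+x^2-2v_ax}{1+x^2+2v_bx},
\]
and it is again nonpositive. This proves \eqref{eq:two-point}. The equality statement follows coordinatewise from Theorem~\ref{thm:scalar}.
\end{proof}

\section{Finite lag windows}\label{sec:finite}
For a window that is long relative to the fitted timescales, the constant three needs only an exponentially small correction.

\begin{proposition}[Long windows]\label{prop:long}
Let $P$ be a critical point of $S_K$, with $K<\infty$ and $\|P\|\le r$ for some $r\in(0,1)$. Put $\eta=\sum_{k>K}k^2r^{k-2}$ and $\beta=4\eta/(1-r)$. Then
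\[
 A(H)\le\{1+2\eta+2(1+\eta)(1+\beta)\}\,q(H).
\]
For fixed $r$, the factor is $3+O(K^2r^K)$, uniformly over dimensions and processes.
\end{proposition}
\begin{proof}
Subscripts on $A$ and $q$ indicate the window, and all derivatives are taken at $P$. Since $P$ is critical for $S_K$,
\[
 G:=-\tfrac12\nabla S_\infty(P)=\sum_{k>K}\sum_{j=0}^{k-1}P^j(R_k-P^k)P^{k-1-j}.
\]
From $\|R_k-P^k\|\le2$ we get $\|G\|\le\eta$. The matrix function $\Pi_P(\omega)$ satisfies $\Pi_P(\omega)\succeq\frac12(1-r)I$. Hence
\[
 \widetilde F=\frac1{1+\beta}\Bigl[F+\frac1\pi\{\beta\,\Pi_P(\omega)-2G\cos\omega\}\,d\omega\Bigr]
\]
is positive semidefinite, with total mass $I$. Its residuals at $P$ are $(R_k-P^k-G\mathbf 1_{\{k=1\}})/(1+\beta)$, so $P$ is critical for its untruncated criterion. Lag one contributes no residual curvature. Theorem~\ref{thm:vector}, applied to $\widetilde F$, therefore gives
\[
 A_\infty-q_\infty\le2(1+\beta)q_\infty.
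\]
The lags beyond $K$ contribute at most $2\eta\|H\|_{\mathrm F}^2$ in absolute value to $A_\infty-q_\infty$, and at most $\eta\|H\|_{\mathrm F}^2$ to $q_\infty$. The claim follows because $\|H\|_{\mathrm F}^2\le q_K(H)$.
\end{proof}

Some correction is necessary, since a truncated sinusoid can have $A>3q$. In the scalar case the excess is small for all windows and timescales at once.

\begin{theorem}[A bound uniform in the window]\label{thm:finite}
Let $d=1$. For every $K$, every ACF and every critical point $p\in(-1,1)$,
\[
 A\le\tfrac{10}3\,q.
\]
The same bound holds for the curvatures of $\sum_{k\le K}w_k(\rho_k-t^k)^2$ whenever $w_1\ge\cdots\ge w_K>0$. The constant cannot be lowered to $3.098$, even for unweighted fits at unique global minimizers.
\end{theorem}
\begin{proof}
At $p=0$ we have $q=w_1$ and $A=w_1-2w_2\rho_2\le3q$, where $w_k=0$ for $k>K$. The substitution $\rho_k\mapsto(-1)^k\rho_k$ reduces $p<0$ to $p>0$.

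For $p>0$, let $E_K(\omega)$ be the integrand in \eqref{eq:dual} with $\kappa=10/3$. Lemma~\ref{lem:partial} in the appendix shows that $E_K\ge0$ for all $K$ and $\omega$. With weights, the same derivation and summation by parts give the integrand $\sum_{k\le K}(w_k-w_{k+1})E_k\ge0$. This proves the bound. Appendix~\ref{app:example} gives an example with $K=7$ and $A/q>3.098$.
\end{proof}

\section{Discussion}
\subsection{Implications for inference and computation}
The two directions of error found in \cite{Sim} behave differently. For every fixed $K\ge2$, Proposition~\ref{prop:range} gives Gaussian processes whose Gauss--Newton intervals have limiting coverage arbitrarily close to zero. By Theorem~\ref{thm:finite}, no process makes these intervals too long by a factor above $10/3$. The smallest value of $q/A$ reported in \cite{Sim}, $0.376$, is already within $13\%$ of the untruncated limit $1/3$.

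The bounds also hold sample by sample. The usual biased sample ACF of a nonconstant series has the form \eqref{eq:spectral}, with $F$ the normalized periodogram measure. Hence $\widehat A\le\frac{10}3\widehat q$ at every interior fit, without any assumption on the data. When $\widehat A>0$ and the score-variance estimate is shared, the full-curvature standard error is at least $0.3$ times the Gauss--Newton one. For a growing window such as $K=\lfloor T/100\rfloor$, Proposition~\ref{prop:long} improves $0.3$ to $1/3-o(1)$, provided that $|\widehat p|$ stays away from one.

There is also a consequence for computing the fit. At a critical point, the Gauss--Newton iteration with step length $\gamma$ has derivative $I-\gamma q^{-1}A$, where $A$ and $q$ are viewed as operators. For $K=\infty$, every $\gamma\in(0,2/3)$ therefore gives local convergence at every nondegenerate minimizer, in every dimension. For $\gamma>2/3$ the minimizer of a sinusoid is repelling. For scalar fits with any window, every $\gamma\in(0,3/5)$ suffices.

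\subsection{Limitations}
We have not determined the best constant in Theorem~\ref{thm:finite}, and that theorem covers only scalar processes. The vector results concern symmetric coefficient matrices. For a common nonsingular score covariance, they bound the volume ratio of the two Wald ellipsoids, $\det(q^{-1}A)$, but not the standard error of each contrast. We prove no new limit theorem and do not address long-run variance estimation.

The fixed amplitude of the fitted exponential is essential. Suppose that $c\,t^{k-1}$ is fitted with $c$ free and $K=2n+1$. For small $\epsilon>0$, there is a moving-average ACF with $\sum_{k\ge1}\rho_kt^{k-1}=\epsilon T_{2n}(t)$, where $T_{2n}$ is the Chebyshev polynomial. The profile criterion $-\epsilon^2T_{2n}(t)^2/\sum_{j=0}^{K-1}t^{2j}$ is uniquely minimized at zero. Its curvature there is $1+(K-1)^2$ times the Gauss--Newton value $\epsilon^2$, so no universal bound exists for that model.

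\subsection{Conclusion}
Stationarity alone limits how much residual curvature can add to the Gauss--Newton curvature of an exponential ACF fit. Without truncation, the full curvature is at most three times the Gauss--Newton curvature, at every timescale and in every dimension, and sinusoids attain this limit. For scalar fits, a finite window raises the limit by at most $1/3$.

\appendix
\section{Partial sums and finite-window calculations}
Fix $p=e^{-s}\in(0,1)$ and $\omega\in[0,\pi]$, so that $g=\coth s$ and $\lambda>1$. Put
\[
 a_k=k(k-\lambda)p^k,\qquad b_k=k(\tfrac43k+\lambda)p^{2k},\qquad
 e_k=a_k\cos k\omega+b_k,\qquad E_K=\sum_{k=1}^Ke_k.
\]
The proof of Theorem~\ref{thm:scalar} shows that
\begin{equation}
 E_\infty=D_p(\omega)+\tfrac13\sum_{k\ge1}k^2p^{2k}\ge\tfrac13p^2.
 \label{eq:total}
\end{equation}

\begin{lemma}\label{lem:partial}
$E_K\ge0$ for every $K\ge1$.
\end{lemma}
The proof occupies the next three subsections. As in classical results on partial sums of cosine series \cite[Chapter~V]{Zygmund}, the critical sums end near $K\omega=3\pi/2$.

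\subsection{Reduction to the smallest partial sum}
Since $\lambda^2=(1+10p^2+p^4)/(1-p^2)^2$, we have $\lambda\tanh(s/2)\le1$. Hence $\lambda\tanh(ks/2)\le k$, which is equivalent to $\lambda-k\le(\lambda+k)p^k$. It follows that $e_k\ge0$ for $k\le\lambda$.

Suppose that some partial sum is negative. By \eqref{eq:total} the partial sums attain a minimum. From now on, let $K$ be the first index at which they do. Then $e_K<0\le e_{K+1}$, so $K>\lambda$. The ratio $b_k/a_k$ decreases for $k>\lambda$, and therefore
\[
 \cos K\omega<-b_K/a_K<-b_{K+1}/a_{K+1}\le\cos(K+1)\omega.
\]
In particular,
\begin{equation}
 K\ge2,\qquad a_K>b_K,\qquad\cos K\omega<0,\qquad(K+\tfrac12)\omega>\pi.
 \label{eq:minimal}
\end{equation}
We obtain a contradiction by showing that $E_K\ge0$.

\subsection{Short timescales: $s\ge3/2$}
Here $p<0.2232$. The quantity $\ell=\lambda-1$ satisfies $\ell(\ell+2)=12p^2/(1-p^2)^2$, which gives $5p^2\le\ell\le6p^2<0.3$. If $K\ge4$, then
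\[
 \frac1{p^2}\sum_{k>K}e_k\le\Bigl\{\frac2{(1-p)^3}-2-6p-12p^2\Bigr\}+\sum_{k\ge5}2k^2p^{2k-2}<0.330+0.001<\frac13,
\]
so $E_K>0$ by \eqref{eq:total}. With $y=\cos\omega$, direct expansion gives
\[
 \frac{E_2}{p^2}\ge\frac13+3\ell+7p^2-\frac\ell p\,y+4(1-\ell)y^2\ge\frac13+22p^2-6p\,y_++2.8y^2>0.
\]

It remains to treat $K=3$. By \eqref{eq:minimal}, $\cos3\omega<0$, so $e_3\ge6p^3\cos3\omega$ and either $y<-\sqrt3/2$ or $y>0$. In the first case, $E_3/p^2\ge2.1-6p>0$. In the second, $-\cos3\omega\le4y(1-y)$, and
\[
 E_3/p^2\ge\tfrac13+22p^2-30py+(2.8+24p)y^2.
\]
This quadratic in $y$ is positive, because
\[
 (\tfrac13+22p^2)(2.8+24p)-225p^2=\tfrac{14}{15}+8p-163.4p^2+528p^3,
\]
and the minimum of this cubic over $p\ge0$, attained near $0.178$, exceeds $0.15$.

\subsection{Long timescales: $s\le3/2$}
We use the scaled variables $\nu=\omega/s$, $z=s\Pi_p(\omega)$ and $\delta=s\zeta-z$, together with the functions
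\[
 z_0(\nu)=\frac2{1+\nu^2},\qquad
 \delta_0(\nu)=\frac{1+\sqrt3}2-z_0(\nu)-0.051(\nu^2-0.87)_+,\qquad
 \Gamma(\delta)=4\delta^2(\sqrt3-\delta).
\]
We bound $E_\infty$ from below and the two parts of the tail $E_\infty-E_K$ from above.

\paragraph{The full sum.}
The partial-fraction expansion of $\sinh^{-2}s$ gives
\[
 (s\lambda)^2=s^2+\frac{3s^2}{\sinh^2s}=3+6s^4\sum_{j\ge1}\frac{3\pi^2j^2+s^2}{\pi^2j^2(\pi^2j^2+s^2)^2}.
\]
Thus $s\lambda$ increases and $(s\lambda-\sqrt3)/s^4$ decreases with $s$. The function $s^3\cosh s/\sinh^3s$ also decreases, because $3\sinh2s<2s(2+\cosh2s)$ by comparison of Taylor coefficients. Evaluation at $s=3/2$ yields
\begin{equation}
 \sqrt3+0.0397s^4\le s\lambda\le2,\qquad
 \frac{4s^3}3\sum_{k\ge1}k^2p^{2k}=\frac{s^3\cosh s}{3\sinh^3s}\ge0.274.
 \label{eq:constants}
\end{equation}
We also have $1+s^2/3-s^4/45\le s\coth s\le1.66$. Hence $s\zeta\ge(1+\sqrt3)/2+s^2/6+0.0087s^4$.

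Let $\nu\le1.3$, so that $\omega\le1.95$. The partial-fraction expansion of the Poisson kernel gives
\begin{equation}
 z=\sum_{j\in\mathbb Z}\frac{2s^2}{s^2+(\omega+2\pi j)^2}
 \le z_0+\frac{s^2}2\Bigl\{\frac1{\sin^2(\omega/2)}-\frac4{\omega^2}\Bigr\}
 \le z_0+\frac{s^2}6+0.01\nu^2s^4.
 \label{eq:z}
\end{equation}
For the last step, the expression in braces is a power series in $\omega^2$ with positive coefficients and constant term $1/3$. Evaluation at $1.95$ bounds it by $1/3+0.02\omega^2$. Consequently $\delta\ge\delta_0(\nu)$ for $\nu\le1.3$.

The quantity $\delta$ increases with $\omega$. At $\omega=\pi$ it equals $(1+v_p)s/\sinh s<1.37$. The function $\Gamma$ is unimodal on $[0,1.37]$, with $\Gamma(1.37)>2.7$, while $0<\delta_0<0.6$ on $[0.69,1.3]$. Since $4s^3D_p=4\delta^2(s\lambda-\delta)\ge\Gamma(\delta)$, equations \eqref{eq:total} and \eqref{eq:constants} give $4s^3E_\infty\ge0.274$ in all cases, and
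\begin{equation}
 4s^3E_\infty\ge V(\nu'):=0.274+\Gamma(\delta_0(\nu'))\qquad\text{if }\nu\ge\nu'\text{ and }\nu'\in[0.69,1.3].
 \label{eq:V}
\end{equation}

\paragraph{The nonoscillating tail.}
By \eqref{eq:minimal} and \eqref{eq:constants}, $x=Ks$ satisfies $x-\sqrt3>(4x/3+\sqrt3)e^{-x}$, so $Ks>2.2$. Also $(K+\frac12)s>\pi/\nu$. The function $x(4x/3+2)e^{-2x}$ is convex for $x\ge2$. The midpoint inequality therefore gives
\begin{equation}
 4s^3\sum_{k>K}b_k\le\mathcal B\bigl(\max\{2.2,\pi/\nu\}\bigr),\qquad
 \mathcal B(x)=\tfrac13(8x^2+20x+10)e^{-2x}.
 \label{eq:B}
\end{equation}

\paragraph{The oscillating tail for $\nu\ge1.3$.}
Write $U_n=\sum_{k>n}a_k\cos k\omega$. For $k>K$ the sequence $a_k$ is positive and unimodal, and $s^2a_k\le\max_{x>0}x(x-\sqrt3)e^{-x}<0.192$. Each of its superlevel sets is an interval of integers, over which $\sum\cos k\omega\le1/\sin(\omega/2)$. Integrating over the levels gives
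\[
 4s^3U_K\le\frac{0.768\,s}{\sin(0.65s)}\le\frac{1.152}{\sin0.975}<1.392.
\]
Since $\mathcal B(2.2)<0.380$ and $V(1.3)>1.826$, we obtain $E_K>0$.

\paragraph{The oscillating tail for $\nu\le1.3$.}
Put $Y=\Pi_p\sin\omega/(2\sinh s)$. For $i=0,1,2$, the sums $\sum_{j\ge1}j^ip^j\sin j\omega$ equal $Y$, $Y\Pi_p$ and $Y(2\Pi_p^2-g\Pi_p)$. Therefore
\[
 \sum_{j\ge1}a_{n+j}\sin j\omega=\frac{Yf(ns)}{s^2},\qquad
 f(x)=e^{-x}\{x^2+(sg-2\delta)x-2\delta z\}.
\]
The identity $\sin\omega\cos(n+j)\omega=\sin j\omega\cos(n+1)\omega-\sin(j-1)\omega\cos n\omega$ then gives
\begin{equation}
 4s^3U_n=\frac{2z}{\sinh s}\bigl\{f(ns)\cos(n+1)\omega-f((n+1)s)\cos n\omega\bigr\}.
 \label{eq:U}
\end{equation}

Let $n\ge K$ be the first index with $\cos(n+1)\omega\ge0$. By \eqref{eq:minimal}, $U_K\le U_n$ and $\cos n\omega<0$. There is thus a $u\in[0,1]$ with $(n+u)\omega\equiv3\pi/2\pmod{2\pi}$. It follows that
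\[
 0\le\cos(n+1)\omega\le(1-u)\omega,\qquad0\le-\cos n\omega\le u\omega,\qquad(n+u)s\ge L:=\frac{3\pi}{2\nu}>3.6.
\]
At $x=ns$ and $x=(n+1)s$ we have $f(x)\le\bar f(x):=x(x+m)e^{-x}$, with $m$ chosen as follows. If $\nu\ge0.69$, then $\delta\ge\delta_0>0$, and we take $m=1.66-2\delta_0(\nu)>0$. If $\nu<0.69$, then $\delta\ge-0.634$, $z\le2.4$ and $x\ge L-s>5.3$, and we take $m=3.6$.

The function $\log\bar f$ is concave, and its slope lies in $(-1,0)$ on $[L,\infty)$. Bound it by its tangent at $(n+u)s$. Then apply Hoeffding's lemma \cite{Hoeffding} in the form $(1-u)e^{bu}+ue^{-b(1-u)}\le e^{b^2/8}$. Equation \eqref{eq:U} gives
\[
 4s^3U_K\le\frac{2z\omega}{\sinh s}\,e^{s^2/8}\bar f(L)=3\pi z\,\frac{se^{s^2/8}}{\sinh s}\,(L+m)e^{-L}.
\]
Replace $z$ by the last expression in \eqref{eq:z}, which is below $2.5$. For fixed $\nu$, the resulting bound increases with $s$, because its logarithmic derivative with respect to $s^2$ is at least $\frac1{15}+\frac18-\frac16>0$. Evaluation at $s=3/2$ gives
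\begin{equation}
 4s^3U_K\le\Theta(\nu):=8.8\,\{z_0(\nu)+0.375+0.051\nu^2\}(L+m)e^{-L}.
 \label{eq:Theta}
\end{equation}

\paragraph{Comparison of the bounds.}
By \eqref{eq:B} and \eqref{eq:Theta},
\[
 4s^3(E_\infty-E_K)\le W(\nu):=\Theta(\nu)+\mathcal B(\pi/\nu).
\]
If $\nu<0.69$, then $L>6.829$ and $W(\nu)<0.239+0.010<0.274$, so $E_K>0$.

On $[0.69,1.3]$ we have $L/\nu>2.78$, $L+m>4$, $z_0+0.375>1.1$ and $|z_0'|\le1.3$. Hence
\[
 (\log\Theta)'\ge2.78\bigl(1-\tfrac14\bigr)-1.3\bigl(\tfrac1{1.1}+\tfrac24\bigr)>0,
\]
and $W$ is increasing there. The following values are rounded up for $W$ and down for $V$.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$\nu$ & 0.77 & 0.82 & 0.87 & 0.93 & 1.00 & 1.10 & 1.20 & 1.30\\
\midrule
$W(\nu)\le$ & 0.265 & 0.351 & 0.448 & 0.574 & 0.732 & 0.970 & 1.209 & 1.444\\
$V(\nu)\ge$ & 0.353 & 0.454 & 0.585 & 0.769 & 0.983 & 1.288 & 1.574 & 1.826\\
\bottomrule
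\end{tabular}
\end{center}
The first value of $W$ is below $0.274$, and each later value is below the preceding value of $V$. By \eqref{eq:V} and the monotonicity of $W$, we get $E_K>0$ throughout $[0.69,1.3]$. This completes the proof of Lemma~\ref{lem:partial}.\qed

\subsection{A finite window with ratio above three}\label{app:example}
Take $K=7$ and $\rho_k=\cos(k\pi/5)$. With coefficients shown to three decimals,
\begin{align*}
 -\tfrac12S_7'(t)={}&0.809-0.382t-0.927t^2-5.236t^3-5t^4-7.854t^5-2.163t^6\\
 &-4t^7-5t^9-6t^{11}-7t^{13}.
\end{align*}
This polynomial decreases on $[0,1)$. It is positive on $(-1,0]$, as is seen by grouping the terms of degrees $\{0,1,2\}$, $\{3,4\}$ and $\{5,6\}$. Its only root in $(-1,1)$ is therefore the unique minimizer. Evaluation with the exact coefficients gives
\[
 p^\star\approx0.39129,\qquad q\approx1.8982,\qquad A\approx5.8822,\qquad A/q\approx3.0988.
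\]
By continuity, $A/q>3.098$ also holds for the Gaussian ARMA process with $\rho_k=\beta^k\cos(k\pi/5)$ when $\beta<1$ is close enough to one.

\end{document}
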